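# Pointwise multivariate regression with an unknown variance function that may vanish: oracle risk and a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider estimation at a point of a multivariate regression function that has a Taylor expansion of known order $s$ and known radius. The errors are Gaussian and the design density is bounded away from zero and infinity. The variance function is unknown and may be arbitrarily small or zero. We construct one estimator whose mean squared error is within a constant factor of the minimax risk for known variance, uniformly over the nonnegative variance functions in a Hölder ball of order $2s$. For any order below $2s$, every estimator loses a power of the sample size somewhere in the ball. For a fixed variance function of order $2s$ and an interior point, the risk is of order $(n\log^q n)^{-2s/\lambda}$, where $\lambda$ and $q$ are computed by resolution of singularities. When $s=2$, the rate at an interior zero of the variance is determined by the dimension and the rank of the Hessian of the variance.

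**Keywords:** heteroscedasticity; local polynomial regression; minimax risk; resolution of singularities; variable bandwidth.

## 1 Introduction

This paper asks how much heteroscedasticity can improve nonparametric regression, and how much of the improvement survives when the variance function is unknown. Ye, Hyndman and Li (2006) proposed to exploit it through a local linear estimator with bandwidth proportional to $\{\sigma^2(x)/n\}^{1/(d+4)}$. Where the variance is continuous and positive, this changes only the constant in the risk. Their simulations, however, use variance functions with deep valleys, such as $32x^2+0.04$. Near a valley the risk depends on the shape of the variance function, and the rate of convergence can change. In several dimensions the informative observations can lie in a set much thinner than the spacing of the design, so it is not clear that they can be found.

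Most earlier work on unknown variances treats the nondegenerate case. Carroll (1982) and Robinson (1987) obtained adaptive estimators in linear models, and Efromovich and Pinsker (1996) did so for integrated nonparametric risk. Fan and Gijbels (1992) studied variable bandwidths, and Ruppert et al. (1997) estimated the variance by smoothing squared residuals. Young, Shah and Samworth (2026) adapt local polynomial regression to the error law, with risk governed by its Fisher information at the target point.

Degenerate information has been studied when its location is visible. Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2022) allow a univariate design density to vanish. Patschkowski and Rohde (2016) treat density estimation, where the variance is tied to the signal. The closest result we know with a hidden valley is that of Das et al. (2023). They obtain rates that are optimal up to logarithms when the mean and the noise amplitude are both linear. For completely unstructured variances, the known-variance risk is unattainable even for a constant mean (Chierichetti et al., 2014; Liang and Yuan, 2020). Recent work on that problem includes Han, Shetty and Shkrob (2026) and Compton and Schramm (2026).

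We fit polynomials to the mean and the variance together and compare candidate fits by sign tests, following the testing approach of Le Cam (1973) and Birgé (2006). The main new step is a bound on the number of distinguishable candidates that holds however the variance degenerates. It rests on the fact that the logarithm of a polynomial has bounded mean oscillation.

In the Gaussian model of Section 2, with a mean of known smoothness $s$, we show that ignorance of a variance function of smoothness $2s$ costs only a constant factor in pointwise risk. We compute the resulting rates in Section 3. Section 4 shows that the order $2s$ cannot be lowered.

## 2 Local polynomial regression with an unknown variance function

Let $\Omega$ be a translate of $[0,1]^d$ that contains the target point, which we take to be the origin. The observations $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$, where

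$$Y=m(X)+\sigma(X)\xi$$

and $\xi\sim N(0,1)$ is independent of $X$. The density $f$ of $X$ on $\Omega$ satisfies $M^{-1}\le f\le M$, with $M\ge1$. Fix $s>0$ and write

$$v=\sigma^2,\qquad |x|=\max_i|x_i|,\qquad \rho(x)=|x|^s,\qquad \|g\|=\sup_\Omega|g|.$$

Integrals and volumes in $x$ are taken over $\Omega$.

Let $\mathcal P$ be the space of polynomials of degree less than $s$. The regression function belongs to

$$\mathcal M=\{m \text{ measurable}:\ |m-P|\le\rho\text{ on }\Omega\text{ for some }P\in\mathcal P\text{ with }\|P\|\le1\}.$$

This is a bounded version of the class of Sacks and Ylvisaker (1978), which Fan (1993) used to establish the minimax properties of local linear regression. Other radii are obtained by rescaling $Y$. Our benchmark is the oracle risk

$$R_n(v)=\inf_{\tilde m}\sup_{m\in\mathcal M}\mathrm E\{\tilde m-m(0)\}^2,$$

where the infimum is over all estimators that know both $v$ and $f$.

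Let $\mathcal Q$ be the space of polynomials of degree at most $k$, and put $w_T=\max(|T|,\rho^2)$ for $T\in\mathcal Q$. We write $v\in\mathcal V(k,M)$ if $v\ge0$ is measurable and

$$M^{-1}w_T\le\max(v,\rho^2)\le Mw_T\quad\text{for some }T\in\mathcal Q\text{ with }\|T\|\le1. \tag{1}$$

Let $\mathcal H(\beta)$ be the unit Hölder ball of order $\beta$ on $\Omega$. For integer $\beta$, its members have Lipschitz derivatives of order $\beta-1$. By Taylor's theorem, every nonnegative $v\in\mathcal H(2s)$ satisfies (1), with $k$ and $M$ depending only on $d$ and $s$. So does $v=g^2$ for every $g\in\mathcal H(s)$. After enlarging $M$, these variances may also be multiplied by any measurable function bounded away from zero and infinity. No positive lower bound on $v$ is imposed.

Define

$$\Psi_v(P)=n\int_{\{|P|>\rho\}}\min(1,P^2/v)\,dx,\qquad 
\omega_n(v)=\sup\{|P(0)|:P\in\mathcal P,\ \|P\|\le1,\ \Psi_v(P)\le1\},$$

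where the integrand is 1 if $v=0$. The quantity $\omega_n$ is a Hellinger modulus of the kind studied by Donoho and Liu (1991).

The estimator is built in three steps. First, let $\Theta=\{(P,T)\in\mathcal P\times\mathcal Q:\|P\|\le1,\ \|T\|\le1\}$ and

$$\Lambda_T(P,U)=\Psi_{w_T}(P)+n\operatorname{vol}\{|U|>w_T\}.$$

Call $\theta=(P,T)$ and $\theta'=(P',T')$ *close* if $\Lambda_T(\theta-\theta')+\Lambda_{T'}(\theta-\theta')\le1$. Let $\mathcal N$ be a maximal subset of $\Theta$ in which no two distinct points are close. Lemma 3 shows that it has at most $(2n)^C$ elements.

Second, for two candidates $\theta,\theta'$ write $w=w_T$, $w'=w_{T'}$ and $A=(32M)^2$, and set

$$E=\{w'>Aw\},\qquad E'=\{w>Aw'\},$$

$$a=\operatorname{sign}(P'-P)\min\Big(1,\frac{|P'-P|}{\sqrt{w+w'}}\Big)1\{|P'-P|>8\rho\}.$$

Their discrepancy is $\Delta(\theta,\theta')=n\int(a^2+1_E+1_{E'})\,dx$. They are compared through $S(\theta,\theta')=\sum_i\psi(X_i,Y_i)$, where

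$$\psi(x,y)=a\operatorname{sign}\Big(y-\frac{P+P'}2\Big)+1_E\operatorname{sign}\big(|y-P|-A^{1/4}\sqrt w\big)-1_{E'}\operatorname{sign}\big(|y-P'|-A^{1/4}\sqrt{w'}\big)$$

and all functions are evaluated at $x$. Note that $\Delta$ is symmetric and $S$ is antisymmetric. Positive values of $S$ favour $\theta'$.

Third, let $\hat\theta=(\hat P,\hat T)$ minimize

$$\Gamma(\theta)=\max\{\Delta(\theta,\theta'):\theta'\in\mathcal N,\ S(\theta,\theta')\ge0\}$$

over $\mathcal N$, with ties broken in a fixed order. Put

$$\hat m_n=\hat P(0),\qquad \hat\omega_n=\omega_n(w_{\hat T}).$$

The construction uses $s$, $k$ and $M$, but neither $v$ nor $f$.

Our main theorem follows. All proofs are in the Appendix.

**Theorem 1** *There are constants $c,C>0$, depending only on $d,s,k,M$, such that for every $n\ge2M$, every $f$ as above and every $v\in\mathcal V(k,M)$:*

1. $c\,\omega_n^2(v)\le R_n(v)\le C\omega_n^2(v)$;
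2. $\sup_{m\in\mathcal M}\mathrm E\{\hat m_n-m(0)\}^2\le CR_n(v)$; *and*
3. *for each $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $\alpha,d,s,k,M$, such that for every $m\in\mathcal M$,*
$$\Pr\{|\hat m_n-m(0)|\le C_\alpha\hat\omega_n\}\ge1-\alpha\qquad\text{and}\qquad \mathrm E\,\hat\omega_n^2\le CR_n(v).$$

The comparison in part 2 is with the oracle risk of each individual variance function, and there is no logarithmic loss. The variance may depend on $n$, and the target may lie on a valley, near one, or on the boundary of $\Omega$. Part 3 gives a confidence interval with uniform coverage whose length is of the order of the oracle error.

## 3 Using heteroscedasticity to improve the rate of convergence

We next evaluate the oracle risk. Put

$$I(h)=\int_{\{|x|<h\}}\min\{1,h^{2s}/v(x)\}\,dx,$$

and let the bandwidth $h_n$ be the smallest solution of $nI(h)=1$. It exists for $n\ge M$, because $I$ is continuous and $I(1)\ge1/M$. The integrand is an inverse variance weight, capped once the noise falls below the approximation error $h^s$.

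**Theorem 2** *Let $v\in\mathcal V(k,M)$ and $n\ge 2M$.*

1. *If $v(\zeta x)\le Mv(x)$ for all $x\in\Omega$ and $\zeta\in[1/2,1]$, then $R_n(v)\asymp h_n^{2s}$, with constants depending only on $d,s,k,M$.*
2. *If $v$ is fixed and the origin is interior to $\Omega$, there are $\lambda\in[d,d+2s]$ and $q\in\{0,\dots,d\}$ such that, as $n\to\infty$,*
$$R_n(v)\asymp h_n^{2s}\asymp(n\log^qn)^{-2s/\lambda}.$$
*Here the constants may depend on $v$ and $\Omega$. The exponents depend only on $d$, $s$ and the polynomial $T$ in (1), and $\lambda$ is rational when $s$ is rational.*

*In both cases $\hat m_n$ attains this order, and the order is unchanged if $m$ is restricted to $\mathcal M\cap\mathcal H(s)$.*

The exponents are computed as follows. If $T=0$, replace it by $(\sum x_i^2)^{\lceil s\rceil}$, which changes $w_T$ by a bounded factor. Apply resolution of singularities to $T(x)\sum x_i^2$ (Hironaka, 1964; see Watanabe, 2009, Chapter 2, who uses it for Bayesian asymptotics). This gives a proper analytic map $\pi$ from a real analytic manifold onto a neighbourhood of the origin, which is an isomorphism outside the zero set of that product. Around each point of $\pi^{-1}(0)$ there are centred coordinates $u$ in which

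$$|T\circ\pi|\asymp|u^\mu|,\qquad |\pi|\asymp|u^\nu|,\qquad|\det\pi'|\asymp|u^\kappa|, \tag{2}$$

for vectors $\mu,\nu,\kappa$ of nonnegative integers with $\nu\ne0$. Finitely many such charts cover $\pi^{-1}(0)$. In each chart, minimize

$$\ell(y)=\sum_i(\kappa_i+1)y_i+(2s-\mu\cdot y)_+\quad\text{over}\quad\mathcal Y=\{y\in[0,\infty)^d:\nu\cdot y\ge1\}. \tag{3}$$

Then $\lambda$ is the smallest of these minima, and $q$ is the largest dimension of a set of minimizers with value $\lambda$.

### 3.1 Twice differentiable regression functions

Take $s=2$, the setting of local linear regression. Let $v$ be four times continuously differentiable and let the origin be interior. If $v(0)>0$, then $I(h)\asymp h^{d+4}$ and we recover the usual risk $n^{-4/(d+4)}$.

Suppose that $v(0)=0$ and that the Hessian of $v$ at the origin has rank $r$. Choose linear coordinates $(y,z)\in\mathbb R^r\times\mathbb R^{d-r}$ in which the quadratic part of $v$ is $\sum y_i^2$. Since $v\ge0$, its cubic part vanishes on $y=0$ and is therefore $O(|y||x|^2)$. Hence $v+|x|^4\asymp|y|^2+|x|^4$ near the origin. Integration gives the following orders.

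| Rank $r$ | $I(h)$ | $R_n(v)$ |
|---|---|---|
| $0$ | $h^d$ | $n^{-4/d}$ |
| $1$ | $h^{d+1}$ | $n^{-4/(d+1)}$ |
| $2$ | $h^{d+2}\log(1/h)$ | $(n\log n)^{-4/(d+2)}$ |
| $\ge3$ | $h^{d+2}$ | $n^{-4/(d+2)}$ |

When $r=1$, the main contribution to $I(h_n)$ comes from a slab of width $n^{-2/(d+1)}$. For $d\ge2$ this is much thinner than the design spacing $n^{-1/d}$. The estimator attains the rate without being told where the slab is.

Part 1 of Theorem 2 also covers valleys with a positive floor, as in Models A and B of Ye, Hyndman and Li (2006). For $v(x)=\tau^2+x_1^2$ we have $I(h)\asymp\min(h^{d+1},h^{d+3}/\tau,h^{d+4}/\tau^2)$. Thus, uniformly in $0\le\tau\le1$,

$$R_n(v)\asymp n^{-4/(d+1)}+(\tau/n)^{4/(d+3)}+(\tau^2/n)^{4/(d+4)}.$$

The last term is the one predicted by the variable bandwidth formula. It gives the correct order only when $\tau$ is at least of order $n^{-1/(d+2)}$.

### 3.2 Smoother regression functions

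For larger $s$, singularities of the zero set affect the rate. Take $d=2$, $s\ge3$ and an interior origin.

| Zero set | $\sigma(x)$ | $I(h)$ | $R_n(v)$ |
|---|---|---|---|
| line | $\lvert x_1\rvert$ | $h^{s+1}$ | $n^{-2s/(s+1)}$ |
| node | $\lvert x_1x_2\rvert$ | $h^s\log(1/h)$ | $(n\log n)^{-2}$ |
| cusp | $\lvert x_1^2-x_2^3\rvert$ | $h^{5s/6}$ | $n^{-12/5}$ |

The first two rows follow by direct integration. For the cusp, the set $\{\sigma\le t\}\subset\mathbb R^2$ has finite area proportional to $t^{5/6}$, which bounds $I(h)$ above. The box $|x_1|<h^{s/2}$, $|x_2|<h^{s/3}$ gives the matching lower bound.

## 4 Regression with a rougher variance function

Let $\Omega=[-1/2,1/2]^d$ and $f=1$. The cost of not knowing a variance function of smoothness $\beta$ is

$$\Pi_n(\beta)=\inf_{\tilde m}\ \sup_{0\le v\in\mathcal H(\beta)}\ \frac{\sup_{m\in\mathcal M}\mathrm E\{\tilde m-m(0)\}^2}{R_n(v)},$$

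where $\tilde m$ may depend on $s$ and $\beta$ but not on $v$.

**Theorem 3** *For every $d\ge1$ and $s>0$:*

1. *if $\beta\ge2s$, then $\Pi_n(\beta)=O(1)$; and*
2. *if $0<\beta<2s$, there is $\epsilon>0$ such that $\Pi_n(\beta)\ge n^{\epsilon}$ for all large $n$.*

Part 1 is contained in Theorem 1. The proof of part 2 hides a few accurate observations among many noisy ones, a device taken from Chierichetti et al. (2014) and Liang and Yuan (2020). We show that it fits inside the Hölder ball whenever $\beta<2s$. The unfavourable variance functions depend on $n$.

## 5 Summary

For pointwise estimation over the Taylor class of known order $s$, with Gaussian errors and a design density bounded above and below, the known-variance risk can be matched up to a constant over a Hölder ball of variance functions exactly when the order of that ball is at least $2s$. For a fixed variance function of this smoothness and an interior point, the rate is determined by the singularity of its Taylor polynomial.

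The constants are not sharp, and the estimator searches a set of polynomial size that is too large for routine use. We have not determined the exact growth exponent of $\Pi_n(\beta)$ below the threshold.

## Appendix: Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,s,k,M$ and may change from line to line. For $t\ge2$, constant factors are absorbed into $t^C$.

On $\{|P|>\rho\}$, replacing $v$ by $\max(v,\rho^2)$ does not change $\min(1,P^2/v)$. Therefore (1) gives

$$\Psi_{w_T}(P/\sqrt M)\le\Psi_v(P)\le\Psi_{w_T}(\sqrt M P),\qquad\text{and hence}\qquad\omega_n(v)\asymp\omega_n(w_T). \tag{4}$$

We also use the Remez inequality (Brudnyi and Ganzburg, 1973). For a nonzero polynomial $p$ of degree at most $j$, where $j\ge1$, a cube $Q$ and $\varepsilon>0$,

$$\operatorname{vol}\{x\in Q:|p(x)|\le\varepsilon\sup\nolimits_Q|p|\}\le C\varepsilon^{1/j}\operatorname{vol}Q, \tag{5}$$

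where $C$ depends only on the dimension.

Four lemmas prepare the proof of Theorem 1. The first uses the stopping argument of John and Nirenberg (1961).

**Lemma 1** *Let $P\in\mathcal P$ and $U,T,T'\in\mathcal Q$, with $\|P\|,\|U\|\le2$ and $\|T\|,\|T'\|\le1$. On $\Omega\times[0,1]$, with coordinates $(x,u)$, let $G$ be one of*

$$\frac{|P|}{\max(\rho,\sqrt{uw_T})},\qquad\frac{|U|}{w_T},\qquad\frac{w_T}{Aw_{T'}}.$$

*If $t\ge2$ and $n\operatorname{vol}\{G>1\}\le t$, then $n\operatorname{vol}\{G>t^C\}\le t^{-2}$.*

For the first choice of $G$, note that $n\operatorname{vol}\{G>b\}=\Psi_{w_T}(P/b)$ for every $b>0$.

### Proof of Lemma 1

We may assume $G\not\equiv0$. By (5), the mean oscillation of $\log|p|$ over any cube is bounded in terms of the degree and the dimension alone (see also Stein, 1993). Bounded mean oscillation is preserved by linear combinations and maxima. Since $\log\rho=s\max_i\log|x_i|$, the function $g=\log G$ satisfies

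$$\int_Q|g-g_Q|\le B\operatorname{vol}Q$$

for every subcube $Q$ of $\Omega\times[0,1]$. Here $g_Q$ is the mean of $g$ on $Q$, and $B$ is a constant.

Suppose that $F=\{g>z\}$ has volume at most $1/2$. Consider the maximal dyadic subcubes $Q$ of which $F$ occupies more than half. They are proper subcubes, they cover $F$ up to a null set, and their total volume is at most $2\operatorname{vol}F$.

On the parent $Q'$ of such a cube, $g\le z$ on at least half the volume, so $g_{Q'}\le z+2B$. Put $b=2B+2^{d+3}B$. Markov's inequality gives

$$\operatorname{vol}(Q\cap\{g>z+b\})\le\frac{B\operatorname{vol}Q'}{b-2B}=\tfrac14\operatorname{vol}Q.$$

Summing over $Q$ yields $\operatorname{vol}\{g>z+b\}\le\frac12\operatorname{vol}\{g>z\}$.

If $t\le n/2$, start at $z=0$ and iterate this inequality $\lceil3\log_2t\rceil$ times. If $t>n/2$, use $G\le2\rho^{-2}$. For large $C$ this gives $\operatorname{vol}\{G>t^C\}\le t^{-4}\le t^{-2}/n$. ∎

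For $T\in\mathcal Q$ with $\|T\|\le1$, define

$$K_T=\{(P,U)\in\mathcal P\times\mathcal Q:\|P\|\le1,\ \|U\|\le1,\ \Lambda_T(P,U)\le1/2\},$$

and let $\|\cdot\|_T$ be the gauge of its convex hull. The set $K_T$ is bounded and is stable under multiplication by scalars in $[-1,1]$. Part 1 of the next lemma, with $t=2n$, shows that it is absorbing. Hence $\|\cdot\|_T$ is a norm.

**Lemma 2** *Let $\|T\|,\|T'\|\le1$, $\eta=(P,U)$ and $t\ge2$.*

1. *If $\|P\|,\|U\|\le2$ and $\Lambda_T(\eta)\le t$, then $\eta\in t^CK_T$.*
2. *If $\|\eta\|_T\le c$, then $\eta\in K_T$.*
3. *If $n\operatorname{vol}\{w_T>Aw_{T'}\}\le t$, then $\|\cdot\|_{T'}\le t^C\|\cdot\|_T$.*
4. $\omega_n(w_T)\asymp\sup\{|P(0)|:\|(P,U)\|_T\le1\}$.

### Proof of Lemma 2

Part 1 follows by applying Lemma 1 to each of the two terms of $\Lambda_T$.

For part 2, let $D=\dim(\mathcal P\times\mathcal Q)$. By Carathéodory's theorem, a point in the convex hull of $K_T$ is a convex combination of $D+1$ points of $K_T$. At each $x$, a convex combination of polynomials is bounded in absolute value by the largest of their absolute values. The integrands in $\Lambda_T$ are nondecreasing in $|P|$ and $|U|$, so $\Lambda_T\le(D+1)/2$ on the hull. By part 1, the hull is contained in $CK_T$.

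For part 3, Lemma 1 gives $w_T\le bw_{T'}$ outside a set of volume $1/(4n)$, where $b=At^C$. If $\eta\in K_T$, then

$$\Lambda_{T'}(\eta/b)\le\Lambda_T(\eta)+1/2\le1.$$

By part 1, $K_T\subset CbK_{T'}$. Now take convex hulls.

For part 4, $(P,U)\in K_T$ implies $|P(0)|\le\omega_n(w_T)$, and this bound extends to the closed convex hull. Conversely, if $\|P\|\le1$ and $\Psi_{w_T}(P)\le1$, then $(P,0)\in CK_T$ by part 1. ∎

**Lemma 3** *Let $\theta=(P,T)\in\Theta$ and $t\ge2$. If $\theta'=(P',T')\in\Theta$ and $\Delta(\theta,\theta')\le t$, then*

$$\|\theta'-\theta\|_T\le t^C\qquad\text{and}\qquad t^{-C}\|\cdot\|_T\le\|\cdot\|_{T'}\le t^C\|\cdot\|_T. \tag{6}$$

*Any set of such points $\theta'$ in which no two are close has at most $t^C$ elements.*

### Proof of Lemma 3

Put $b=1+A$. Outside $E$ we have $|T'-T|\le w+w'\le bw$, and the integrand of $\Psi_w((P'-P)/b)$ is at most $a^2$. Thus

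$$\Lambda_T((\theta'-\theta)/b)\le2\Delta(\theta,\theta')\le2t.$$

Also $n\operatorname{vol}E\le t$ and $n\operatorname{vol}E'\le t$. Parts 1 and 3 of Lemma 2 now give (6).

Suppose that two such points $\theta'$ and $\theta''$ are not close. Then $\theta'-\theta''\notin K_{T'}\cap K_{T''}$. By Lemma 2(2) and (6), $\|\theta'-\theta''\|_T\ge t^{-C}$. A ball of radius $t^C$ in a normed space of dimension $D$ contains at most $(1+2t^{2C})^D$ points with this separation. ∎

Since $\Delta\le2n$ everywhere, the lemma shows that $\mathcal N$ exists and has at most $(2n)^C$ elements.

Now fix $m\in\mathcal M$ and $v\in\mathcal V(k,M)$, and let $\theta_0=(P_0,T_0)$ consist of the corresponding polynomials. By maximality, some $\theta=(P,T)\in\mathcal N$ is close to $\theta_0$.

**Lemma 4** *For this $\theta$ and every $\theta'\in\Theta$,*

$$\Pr\{S(\theta,\theta')\ge0\}\le C\exp\{-c\Delta(\theta,\theta')\}.$$

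### Proof of Lemma 4

Write $w_0=w_{T_0}$ and define

$$e=\min(1,|P-P_0|/\sqrt w)\,1\{|P-P_0|>\rho\},\qquad\mathcal B=\{e=1\}\cup\{|T-T_0|>\min(w,w_0)\}.$$

Closeness gives $\int e^2\le1/n$ and $\operatorname{vol}\mathcal B\le1/n$. Outside $\mathcal B$ we have $w/2\le w_0\le2w$ and $|P-P_0|\le\sqrt w$. Hence, outside $\mathcal B$,

$$|m-P|\le2\sqrt w,\qquad w/(2M)\le\max(v,\rho^2)\le2Mw. \tag{7}$$

We bound the conditional mean of each term of $\psi$, given $X=x\notin\mathcal B$.

*The first term.* Suppose $a\ne0$, and put $\delta=|P'-P|>8\rho$.

If $|P-P_0|\le\delta/8$, then $|m-P|\le\delta/4$. So $m$ lies on the same side of $(P+P')/2$ as $P$, at distance at least $\delta/4$ from it. By symmetry of $\xi$ and (7), the conditional mean is at most

$$-|a|\Pr(\sigma|\xi|<\delta/4)\le-c|a|\min(1,\delta/\sqrt w)\le-ca^2.$$

Otherwise $|P-P_0|>\delta/8>\rho$. Then $|a|\le8e$ and $|m-(P+P')/2|\le6|P-P_0|$. The conditional mean is at most

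$$6|a|\min\Big(1,\frac{|P-P_0|}{\sigma}\Big)=6|a|\min\Big(1,\frac{|P-P_0|}{\max(\sigma,\rho)}\Big)\le Ce^2.$$

In both cases it is at most $-ca^2+Ce^2$.

*The second term.* On $E$, Chebyshev's inequality and (7) give

$$\Pr(|Y-P|\ge A^{1/4}\sqrt w\mid X=x)\le(4+2M)/\sqrt A\le1/4.$$

The conditional mean is therefore at most $-1/2$.

*The third term.* On $E'$ we have $w>Aw'\ge A\rho^2$, so (7) forces $v\ge w/(2M)\ge Aw'/(2M)$. The bound on the normal density gives

$$\Pr(|Y-P'|\le A^{1/4}\sqrt{w'}\mid X=x)\le A^{1/4}\sqrt{w'/v}\le1/4.$$

The conditional mean is again at most $-1/2$.

Since $|\psi|\le2$, we conclude that for almost every $x$,

$$\mathrm E(\psi\mid X=x)\le-c(a^2+1_E+1_{E'})+C(e^2+1_{\mathcal B}).$$

Also $\psi^2\le2(a^2+1_E+1_{E'})$. The bounds on $f$ give $n\mathrm E\psi\le C-c\Delta$ and $n\mathrm E\psi^2\le C\Delta$.

For $0<\gamma\le1/2$, the inequality $\exp z\le1+z+z^2$ on $[-1,1]$ now yields

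$$\mathrm E\exp(\gamma S)\le\exp\{\gamma(C-c\Delta)+C\gamma^2\Delta\}.$$

Take $\gamma$ to be a small constant and apply Markov's inequality. ∎

### Proof of Theorem 1

*Upper bounds.* By Lemmas 3 and 4 and a union bound over dyadic ranges of $\Delta$, for $t\ge2$,

$$\Pr\{\Gamma(\theta)>t\}\le\sum_{j\ge0}(2^{j+1}t)^C\,C\exp(-c2^jt)\le C'\exp(-c't). \tag{8}$$

If $S(\theta,\hat\theta)\ge0$, then $\Delta(\theta,\hat\theta)\le\Gamma(\theta)$. Otherwise $S(\hat\theta,\theta)>0$, and $\Delta(\theta,\hat\theta)\le\Gamma(\hat\theta)\le\Gamma(\theta)$. So (6) holds with $\theta'=\hat\theta$ and $t=V:=\max\{2,\Gamma(\theta)\}$.

Since $\theta$ is close to $\theta_0$, parts 1 and 3 of Lemma 2 give $\|\theta-\theta_0\|_T\le C$ and $\|\cdot\|_T\asymp\|\cdot\|_{T_0}$. We have $m(0)=P_0(0)$, so Lemma 2(4) and (4) imply

$$|\hat m_n-m(0)|\le V^C\omega_n(v),\qquad V^{-C}\omega_n(v)\le\hat\omega_n\le V^C\omega_n(v).$$

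By (8), each moment of $V$ is bounded by a constant. Hence

$$\mathrm E\{\hat m_n-m(0)\}^2+\mathrm E\,\hat\omega_n^2\le C\omega_n^2(v). \tag{9}$$

Moreover $|\hat m_n-m(0)|\le V^{2C}\hat\omega_n$, so (8) gives the coverage statement.

*Lower bound.* Let $\|P\|\le1$, $\Psi_v(P)\le1$ and $P(0)\neq0$. The functions $m_0=0$ and $m_1=P\,1\{|P|>\rho\}$ belong to $\mathcal M$, and $m_1(0)=P(0)$. The Hellinger affinity between the corresponding laws of one observation is

$$\int f\exp\{-m_1^2/(8v)\}\,dx\ge1-M\Psi_v(P)/n\ge1-M/n.$$

Where $v=0$, the exponential is read as $1\{m_1=0\}$.

For $n\ge2M$, the affinity $H$ between the two sample laws is thus at least $4^{-M}$. Le Cam's two-point inequality gives $R_n(v)\ge P(0)^2H^2/8$. Taking the supremum over $P$ yields $R_n(v)\ge c\,\omega_n^2(v)$. Together with (9), this proves all three parts. ∎

### Proof of Theorem 2

Fix a smooth function $\phi$ with $0\le\phi\le1$, equal to 1 on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$. For small $c$, the function $m_1=ch_n^s\phi(\cdot/h_n)$ belongs to $\mathcal M\cap\mathcal H(s)$. Its one-observation affinity with $m_0=0$ is at least $1-MI(h_n)=1-M/n$. The two-point inequality gives a lower bound $ch_n^{2s}$ for the risk over this smaller class.

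For the upper bound, Theorem 1 reduces the problem to showing $\omega_n(v)\le Ch_n^s$. Let

$$W_h(x)=1\{x\in\Omega,\ |x|<h\}\min\{1,h^{2s}/v(x)\}.$$

We shall find $c_1>0$ such that, for all $P\in\mathcal P$,

$$\int W_h\,1\{|P|\ge c_1|P(0)|\}\,dx\ge c_1I(h). \tag{10}$$

This will hold for all $h\le1$ in part 1, and for all small $h$ in part 2.

To see that (10) suffices, take $h=h_n$. If $|P(0)|\ge h_n^s/c_1$, then (10) gives $\Psi_v(P)\ge c_1$. On the other hand, if $\|P\|\le1$ and $\Psi_v(P)\le1$, then (4) and Lemma 1, with $t$ a large constant, give $\Psi_v(P/C)<c_1$. Hence $|P(0)|\le Ch_n^s/c_1$, as required.

We use the following consequence of (5) and the equivalence of norms in finite dimension. For every $J$ there is $c_J>0$ such that, for all real $b_0,\dots,b_J$,

$$\Big|\sum_{j\le J}b_j\zeta^j\Big|\ge c_J\max_j|b_j|\quad\text{on a set of }\zeta\in[1/2,1]\text{ of length at least }1/4. \tag{11}$$

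*Part 1.* Let $F=\{|P|\ge c|P(0)|\}$, with $c$ given by (11). For every $x$, we have $\zeta x\in F$ for a set of $\zeta\in[1/2,1]$ of length at least $1/4$. The assumption on $v$ gives $W_h(\zeta x)\ge W_h(x)/M$. Therefore

$$\frac{I(h)}{4M}\le\int_{1/2}^1\int(W_h1_F)(\zeta x)\,dx\,d\zeta\le2^d\int W_h1_F\,dx,$$

which proves (10).

*Part 2.* Constants may now depend on $v$ and $\Omega$. We repeat the averaging argument in the charts (2), where the coordinate lines take the place of rays.

Fix a chart, and order its coordinates $u=(u_1,u')$ so that $\nu_1>0$. Then $\pi(0,u')=0$. We claim that, after the chart is shrunk to a small centred cube, the following holds for all $u$ in the cube and all $P\in\mathcal P$:

$$|P(\pi(\zeta u_1,u'))|\ge c|P(0)|\quad\text{on a set of }\zeta\in[1/2,1]\text{ of length at least }1/4. \tag{12}$$

The proof uses a finiteness argument of Denef and van den Dries (1988). By homogeneity and compactness, it is enough to treat $P$ near a given $P_*$ with $\|P_*\|=1$. Expand

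$$P(\pi(z,u'))=\sum_{j\ge0}\varphi_j(P,u')z^j,\qquad\varphi_0=P(0).$$

The ring of analytic germs in $(z,P,u')$ at $(0,P_*,0)$ is local and Noetherian. So the ideal $\mathfrak a$ generated by all the $\varphi_j$ is generated by $\varphi_0,\dots,\varphi_J$ for some $J$.

The germ $\sum_{j>J}\varphi_jz^{j-J-1}$ belongs to $\mathfrak a+(z^N)$ for every $N$. By Krull's intersection theorem it belongs to $\mathfrak a$. Consequently there are analytic germs $g_j$ such that

$$P(\pi(z,u'))=\sum_{j\le J}\varphi_jz^j\,(1+z^{J+1-j}g_j).$$

Set $z=\zeta u_1$ and $b_j=\varphi_ju_1^j$. The right side differs from $\sum_{j\le J}b_j\zeta^j$ by at most $C|u_1|\max_j|b_j|$. Since $b_0=P(0)$, (11) proves (12) on a sufficiently small cube.

Cover the compact set $\pi^{-1}(0)$ by the interiors of finitely many such cubes, with images in $\Omega$, and rescale each to $[-1,1]^d$. Since $\pi$ is proper, they cover $\pi^{-1}\{|x|<h\}$ for small $h$. In each cube put

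$$W_h^0(u)=1\{|u^\nu|<h\}\min(1,h^{2s}/|u^\mu|)\,|u^\kappa|.$$

On $|x|<h$, condition (1) gives $\min(1,h^{2s}/v)\asymp\min(1,h^{2s}/|T|)$. By (2),

$$C^{-1}W^0_{h/C}\le(W_h\circ\pi)\,|\det\pi'|\le CW^0_{Ch}. \tag{13}$$

Let $L=\log(1/h)$. The substitution $|u_i|=h^{y_i}$ gives

$$\int W_h^0\,du=2^dL^d\int_{\mathcal Y}\exp\{-L\ell(y)\}\,dy,$$

with $\ell$ and $\mathcal Y$ as in (3). The function $\ell$ is convex, piecewise linear and coercive on $\mathcal Y$. Its minimum $\lambda_0$ is therefore attained on a compact polytope $\mathcal F$, of dimension $q_0$ say.

Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Together with the Lipschitz property of $\ell$, it gives $\ell(y)-\lambda_0\asymp\operatorname{dist}(y,\mathcal F)$ on $\mathcal Y$. Since $\mathcal Y$ is convex with nonempty interior, its points within distance $\varepsilon\le1$ of $\mathcal F$ have volume of order $\varepsilon^{d-q_0}$. It follows that

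$$\int W_h^0\,du\asymp h^{\lambda_0}L^{q_0}. \tag{14}$$

The map $\pi$ is injective outside a null set. So the integral of a nonnegative function supported in $\{|x|<h\}$ is comparable to the sum of its integrals over the charts. By (13) and (14),

$$I(h)\asymp h^\lambda\log^q(1/h),\qquad\text{and hence}\qquad h_n\asymp(n\log^qn)^{-1/\lambda}.$$

The bounds $ch^{d+2s}\le I(h)\le(2h)^d$ give $d\le\lambda\le d+2s$. If $s$ is rational, (3) is a linear programme with rational coefficients, so $\lambda$ is rational.

Finally, $W_h^0(\zeta u_1,u')\ge2^{-\kappa_1}W_h^0(u)$ for $\zeta\in[1/2,1]$. Averaging over $\zeta$ as in part 1, now using (12), gives in each chart

$$\int W_h^0\,1\{|P\circ\pi|\ge c|P(0)|\}\,du\ge c\int W_h^0\,du.$$

Apply this with $h/C$ in place of $h$ and sum over the charts. By (13) and (14), we obtain (10). ∎

### Proof of Theorem 3

Part 1 follows from Theorem 1 and Taylor's theorem. For part 2, let $K\asymp n^{\varepsilon}$ be a power of two, where $\varepsilon>0$ is chosen below. Put

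$$p=K^{-4(d+s+2)},\quad r=\Big(\frac K{np}\Big)^{1/d},\quad h=Kr,\quad\tau=r^sp^{-3/4},\quad N=nh^d=\frac{K^{d+1}}p.$$

Then

$$Np^{5/4}=K^{d+1}p^{1/4}\to0,\qquad Nh^{2s}/\tau^2=K^{d+1+2s}p^{1/2}\to0. \tag{15}$$

Partition $[-h,h]^d$ into cells of side $\delta=hK^{-j_0}$ with centres $x_j$. Here $j_0$ is a fixed integer so large that $N^2K^{-j_0d}\to0$ and $p(r/\delta)^d\to\infty$. Let the $Z_j$ be independent Bernoulli variables with mean $p$, and set

$$v_Z(x)=\tau^2-(\tau^2-r^{2s})\sum_jZ_j\,\phi\{2(x-x_j)/\delta\}.$$

Thus $r^{2s}\le v_Z\le\tau^2$. Also $v_Z=r^{2s}$ on at least a fraction $2^{-d}$ of each cell with $Z_j=1$.

The Hölder norm of order $\beta$ of $v_Z$ is at most

$$C\tau^2\delta^{-\beta}\le Cn^{-(2s-\beta)/d}K^{C},$$

where $C$ depends only on $d,s,\beta$. Since $\beta<2s$, we can choose $\varepsilon$ so small that both this bound and $h$ tend to zero. Then every $v_Z$ belongs to $\mathcal H(\beta)$ for large $n$.

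*The oracle risk is small.* Divide $[-r,r]^d$ into $J^d$ equal subcubes, where $J$ is a fixed power of two. By Markov's inequality for derivatives of polynomials, we can choose $J$ so that, for any selection of one point $z_l$ from each subcube,

$$\sup_{[-r,r]^d}|P|\le2\max_l|P(z_l)|\qquad\text{for all }P\in\mathcal P. \tag{16}$$

Call $Z$ *typical* if, in each subcube, at least a fraction $p/2$ of the cells have $Z_j=1$. Since $p(r/\delta)^d\to\infty$, Chebyshev's inequality shows that $Z$ is typical with probability tending to one.

For typical $Z$, the set $\{v_Z=r^{2s}\}$ has volume at least $cpr^d=cK/n$ in each subcube. With probability at least $1-C\exp(-cK)$, each of these $J^d$ sets contains a design point. In that case the oracle selects one point from each, fits a polynomial from $\mathcal P$ by least squares, and reports its value at the origin. Otherwise it reports zero.

At each selected point the noise has standard deviation $r^s$, and $|m-P_0|\le r^s$. Least squares is an orthogonal projection, so (16) gives

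$$R_n(v_Z)\le Cr^{2s}+C\exp(-cK)\le C'r^{2s}. \tag{17}$$

*The accurate observations cannot be found.* Take $m_0=0$ and $m_1=ch^s\phi(\cdot/h)\in\mathcal M$. For $i=0,1$, let $\mathbb P_i$ be the law of the sample under $(m_i,v_Z)$, averaged over $Z$. Let $\mathbb Q_i$ be its law under $m_i$ and the constant variance $\tau^2$.

The probability that two design points share a cell is at most $CN^2K^{-j_0d}\to0$. Given a design with no shared cell, the responses are independent under $\mathbb P_i$. A response with design point $x\in[-h,h]^d$ has law

$$(1-p)\,\mathrm N(m_i(x),\tau^2)+p\,\mathrm N(m_i(x),\sigma_x^2),\qquad r^s\le\sigma_x\le\tau.$$

The density ratio of the second component to the first is at most $\tau/r^s=p^{-3/4}$. The $\chi^2$ divergence of the mixture from its first component is therefore at most $p^{5/4}$, and so is the Kullback–Leibler divergence.

The expected number of design points in $[-h,h]^d$ is $2^dN$, and elsewhere the two models agree. By (15) and Pinsker's inequality, the total variation distance between $\mathbb P_i$ and $\mathbb Q_i$ tends to zero. The Kullback–Leibler divergence between $\mathbb Q_0$ and $\mathbb Q_1$ is at most $CNh^{2s}/\tau^2$, which also tends to zero.

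Hence the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero. This remains true after conditioning on $Z$ being typical. By the two-point inequality, every estimator that does not use $v$ has mean squared error at least $ch^{2s}$ under $(m_i,v_Z)$, for some $i$ and some typical $Z$. Comparing with (17),

$$\Pi_n(\beta)\ge c(h/r)^{2s}=cK^{2s}\ge n^{s\varepsilon}$$

for all large $n$. This proves part 2 with $\epsilon=s\varepsilon$. ∎
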